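\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\floatstyle{ruled}
\newfloat{algorithm}{tbhp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\bo}{\hat\beta^{\mathrm{oracle}}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\sgn}{\operatorname{sign}}

\title{Localizing sparse median regression with Gaussian covariates:\\ minimax and computational thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local linear approximation algorithm computes the oracle estimator of a folded concave penalized problem once an initial estimator has localized every coefficient. We determine how weak a signal can be localized in sparse median regression. The $p$ covariates are independent standard normal, and the conditional error density is only assumed to be bounded away from zero and infinity near the median. With $s$ nonzero coefficients and $n\gg s\log(np)$ observations, the algorithm succeeds at signal strength $\sqrt{s/n}$, up to logarithms. When $n$ and $p$ are polynomial in $s$, we prove that no polynomial-time procedure recovers the support from a signal that is smaller by a power of $s$, unless worst-case lattice problems have polynomial-time quantum algorithms. Without a limit on computing time, the threshold is $s^{1/4}/\sqrt n+(s/n)^{3/4}$, up to logarithms. We prove the lower bound and construct an estimator that attains it. Thus a well-conditioned regression with nearly normal errors can be localizable although, under the lattice assumption, no efficient estimator localizes it.
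\end{abstract}

\section{Introduction}

Folded concave penalties such as the SCAD [Fan and Li (2001)] are used in high-dimensional regression because they can reproduce the oracle estimator, the fit that one would compute if the relevant covariates were known. Fan, Xue and Zou (2014) explained when this fit can be computed. One step of the local linear approximation (LLA) algorithm [Zou and Li (2008)] returns it, provided that the oracle estimator is regular and the model is \emph{localizable}. Localizability means that some initial estimator gets every coordinate right to within a fixed fraction of the smallest nonzero coefficient. They verify it by bounding the largest coordinate error of the LASSO by its Euclidean error. With $s$ relevant covariates, this multiplies the required signal by $\sqrt s$.

For least squares that factor is avoidable. A signal of order $\sqrt{\log p/n}$ suffices for isotropic Gaussian designs [Wainwright (2009)], and also under sparse eigenvalue conditions if more LLA steps are taken [Zhang (2013)]. Quantile regression is less well understood. Its errors may depend on the covariates in an unknown way, and Theorem 7 of Fan, Xue and Zou (2014) assumes only that their densities lie between two positive constants near zero. That theorem asks for a signal much larger than $s/\sqrt n$; see also Wang, Wu and Li (2012). The Euclidean rate $\sqrt{s\log p/n}$ for $\ell_1$-penalized quantile regression is due to Belloni and Chernozhukov (2011), and it does not need a smooth density [Alquier, Cottet and Lecu\'e (2019), Wang and He (2024)]. Tan, Wang and Zhou (2022) removed the factor $\sqrt s$ from the signal condition by smoothing the loss, but they assume a Lipschitz density and restrict the growth of $s$. This leaves two questions under the original density condition. Can a better initial estimator remove $\sqrt s$? If so, can it be computed?

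In this paper, we answer both questions for median regression with independent standard normal covariates. Let $b$ be the smallest nonzero coefficient in absolute value, let $n\gg s\log(np)$, and ignore powers of $\log(np)$. The LLA algorithm succeeds when $b\gg\sqrt{s/n}$. If $n$ and $p$ are polynomial in $s$ and worst-case lattice problems are hard for quantum algorithms, then no polynomial-time procedure improves this by a power of $s$. Yet the support can be recovered, and the model localized, exactly when
\begin{equation}\label{eq:rate}
b\gtrsim \frac{s^{1/4}}{\sqrt n}+\Bigl(\frac sn\Bigr)^{3/4}.
\end{equation}
So no estimator reaches the least squares threshold, and the best estimator beats the efficient ones by a factor of about $\min(s,n/s)^{1/4}$. Both lower bounds hold even if only one covariate is irrelevant.

We know of no earlier lower bound for this model that grows as a power of $s$ and applies to all estimators, or to all efficient ones. Computational barriers in regression have been obtained from ill-conditioned designs [Zhang, Wainwright and Jordan (2014), Gupte, Vafa and Vaikuntanathan (2024), Kelner et al.\ (2024)], from contamination [Liu and Novikov (2024), Diakonikolas et al.\ (2026)] and from very unequal noise levels [Compton and Schramm (2026)]. Our hard instances have none of these features.

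The proofs build on several known ideas. The hardness rests on the continuous learning with errors problem of Bruna et al.\ (2021), which has been applied to other learning problems with Gaussian inputs [Song, Zadik and Bruna (2021), Diakonikolas, Kane and Ren (2023)]. Our reduction splits a Gaussian error into two correlated parts, as Brakerski and D\"ottling (2020) do. The estimator uses the energy increment argument of Frieze and Kannan (1999) and a tournament of pairwise tests [Birg\'e (2006)]. The minimax bound uses the second moment method [Ingster and Suslina (2003)]. The two terms in (\ref{eq:rate}) are also familiar in other roles. The first is the rate for estimating the norm of a normal mean [Collier, Comminges and Tsybakov (2017)]. The second is the order of the remainder in the Bahadur representation [Bahadur (1966), He and Shao (2000)], which here limits every estimator.

We write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_{\max}$ and $\|\cdot\|_{\min}$ for the largest and smallest absolute entries. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $\mathcal O_V$ is the group of orthogonal matrices that fix every vector of $V$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We put $\Lambda=\log(np)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

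\section{Main results}\label{sec:main}

We observe $n$ independent copies of $(x,y)\in\R^p\times\R$, where
\begin{itemize}
\item[(Q1)] $x\sim N(0,I_p)$, $y=x^\top\bs+\varepsilon$ and $\Pr(\varepsilon\le0\mid x)=1/2$;
\item[(Q2)] given $x$, the error has a density with $1/8\le f(t\mid x)\le1$ for $|t|\le1/8$.
\end{itemize}
Conditionally on the design, these are assumptions (A4) and (C3) of Fan, Xue and Zou (2014) at the median, with the constants fixed. Let $\Q_p$ be the set of such laws, and let $\A$ be the support of $\bs$. Let $\Q_p(s,b)$ be the subset with $|\A|=s$ and $\|\bs_\A\|_{\min}\ge b$. If $S\supset\A$, the law of $(x_S,y)$ belongs to $\Q_{|S|}$, because both conditions survive averaging over $x_{S^c}$.

The loss is $\ell_n(\beta)=(2n)^{-1}\sum_i|y_i-x_i^\top\beta|$, and $\bo$ minimizes it over vectors supported on $\A$. A folded concave penalty $P_\lambda$ is increasing and concave on $[0,\infty)$, vanishes at zero and is differentiable on $(0,\infty)$. For fixed constants $a_1>0$ and $a>a_2>0$, it satisfies $P'_\lambda\ge a_1\lambda$ on $(0,a_2\lambda]$ and $P'_\lambda=0$ on $[a\lambda,\infty)$. With $P_\lambda'(0)=P_\lambda'(0+)$, an LLA step maps $\tilde\beta$ to a minimizer of $\ell_n(\beta)+\sum_jP'_\lambda(|\tilde\beta_j|)|\beta_j|$.

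We use the following form of Corollaries 1 and 2 of Fan, Xue and Zou (2014). Suppose that $b>(a+1)\lambda$ and that $\bo$ is unique. Then the first two LLA steps from $\hat\beta^{\mathrm{initial}}$ both return $\bo$ with probability at least $1-\delta_0-\delta_1-\delta_2$, where $a_0=\min(1,a_2)$ and
\begin{gather*}
\delta_0=\Pr(\|\hat\beta^{\mathrm{initial}}-\bs\|_{\max}>a_0\lambda),\\
\delta_1=\Pr(\|\nabla_{\A^c}\ell_n(\bo)\|_{\max}\ge a_1\lambda),\qquad
\delta_2=\Pr(\|\bo_\A\|_{\min}\le a\lambda).
\end{gather*}
Here $\nabla\ell_n(\bo)$ is a subgradient that vanishes on $\A$. The model is localizable if $\delta_0\to0$ for some initial estimator. An estimator has the strong oracle property if it equals $\bo$ with probability tending to one.

Our first theorem sets the benchmark. Its proof uses standard arguments.

\begin{theorem}\label{thm:lla}
Suppose that $s\Lambda=o(n)$, $\lambda\gg\sqrt{s\Lambda/n}$ and $b>(a+1)\lambda$. Initialize the LLA algorithm at a minimizer of $\ell_n(\beta)+2\sqrt{\Lambda/n}\,\|\beta\|_1$. Then $\delta_0+\delta_1+\delta_2\to0$ uniformly over $\Q_p(s,b)$.
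\end{theorem}

We state the lower bounds for recovery of $\A$, since this covers both of the notions above. If $b>(a+1)\lambda$, then $b>2a_0\lambda$, so the $s$ largest entries of a localizing estimator identify $\A$. An estimator that equals $\bo$ also identifies $\A$. Indeed, $\bo$ interpolates $s$ observations, so its entries on $\A$ are nonzero almost surely.

The computational bound uses the following assumption.
\begin{itemize}
\item[(L)] Let $w$ be uniform on the unit sphere of $\R^k$. Let $g_i\sim N(0,I_k)$ and $e_i\sim N(0,1/64)$ be independent, and put $z_i=\sqrt k\,g_i^\top w+e_i \bmod 1$. No algorithm that runs in time polynomial in $k$ distinguishes, with constant advantage for all large $k$, the pairs $(g_i,z_i)$ from pairs in which the $z_i$ are independent and uniform.
\end{itemize}
This is the problem $\mathrm{CLWE}_{\beta,\gamma}$ of Bruna et al.\ (2021), with $\beta=\sqrt{2\pi}/8$ and $\gamma=\sqrt{2\pi k}$ in their normalization. Their main theorem applies when $\beta\in(0,1)$, $\gamma\ge2\sqrt k$ and $\gamma/\beta$ is polynomially bounded. It turns an efficient distinguisher into polynomial-time quantum algorithms that approximate the lattice problems GapSVP and SIVP within polynomial factors, on every lattice. Hence (L) holds unless such algorithms exist. As usual in this literature, algorithms operate on real numbers and can sample normal and uniform variables.

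\begin{theorem}\label{thm:hard}
Assume \textup{(L)}. Fix $\eta\in(0,1)$ and $\alpha\in[0,1]$. Let $n$, $p$ and $b$ be efficiently computable functions of $s$ with $s\le n\le s^{O(1)}$, $s<p\le s^{O(1)}$ and
\[
0<b\le s^{-\eta}(s/n)^{(1+\alpha)/2}.
\]
Then no polynomial-time algorithm returns $\A$ with probability at least $2/3$ for all large $s$ and all laws in $\Q_p(s,b)$ that satisfy $|f(t\mid x)-f(u\mid x)|\le|t-u|^\alpha$ for $t\ne u$.
\end{theorem}

\begin{rem}
The case $\alpha=0$ shows that the power of $s$ in Theorem \ref{thm:lla} is optimal among polynomial-time procedures, whatever initial estimator, penalty, loss or tuning rule they use. In the hard instances the conditional error density converges uniformly to $\varphi$.
\end{rem}

We next show that a slower estimator does much better. Consider first a law in $\Q_d$, with no sparsity, and define the score
\[
M(\beta)=E\bigl[x\,(I_{\{y\le x^\top\beta\}}-1/2)\bigr].
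\]
Its empirical version is $M_n$. Given a pilot estimator $\bar\beta$, put $D(\Delta)=M(\bar\beta+\Delta)-M(\bar\beta)$. The correction $\Delta^\star=\bs-\bar\beta$ solves $D(\Delta)=-M(\bar\beta)$. The map $D$ can be estimated with error about $(d/n)^{3/4}$. The right side can only be estimated with error $\sqrt{d/n}$, and since $D$ is nonlinear, this error may collect in one coordinate of the solution.

Our key observation is that $D$ nearly commutes with all rotations that fix a certain subspace $V$ of dimension about $\sqrt d$. This holds however the errors depend on $x$. To find $\Pi_V\Delta^\star$, we therefore need only the projection of the right side onto $V$ and the \emph{length} of the remaining part. Both can be estimated with error about $d^{1/4}/\sqrt n$. Algorithm \ref{alg} carries this out. The constant $C_1$ is that of Lemma \ref{lem:score} below.

\begin{algorithm}[t]
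\caption{Estimation of $\bs_J$ by a score of corrected length}\label{alg}
The input consists of three blocks of $n$ observations, a set $J\subset\{1,\dots,d\}$ and a number $t\ge1$. Let $M_n^{(l)}$ be the empirical score of block $l$. Put $m=d\log n+t$, $r=\sqrt{m/n}$, $K=\lceil\sqrt m\,\rceil$ and $\mathbb B=\{\Delta:\|\Delta\|\le C_1r\}$. The minimizations in steps 2 and 4 are carried out to within $r^{3/2}$.
\begin{enumerate}
\item Let $\bar\beta$ minimize $\ell_n$ on block 1. Put $\hat D(\Delta)=M_n^{(1)}(\bar\beta+\Delta)-M_n^{(1)}(\bar\beta)$.
\item Among subspaces $V$ that contain the coordinate axes in $J$ and have dimension at most $|J|+2K$, minimize
\[
\sup_{\Delta\in\mathbb B,\ O\in\mathcal O_V}\|\hat D(O\Delta)-O\hat D(\Delta)\|.
\]
\item Put $Z_l=-M_n^{(l)}(\bar\beta)$ for $l=2,3$. Let $v$ be a unit vector in $V^\perp$, or zero if $V=\R^d$, and set
\[
\hat\rho=(Z_2^\top\Pi_{V^\perp}Z_3)_+^{1/2},\qquad \tilde Z=\Pi_VZ_2+\hat\rho\,v.
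\]
\item Let $\hat\Delta$ minimize $\|\hat D(\Delta)-\tilde Z\|$ over $\mathbb B$. Return $\check\beta_J=(\bar\beta+\hat\Delta)_J$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:est}
Suppose that $t\ge1$ and $m=d\log n+t\le cn$. For every law in $\Q_d$, with probability at least $1-Ce^{-t}$, the output of Algorithm \ref{alg} satisfies
\[
\|\check\beta_J-\bs_J\|\le C\biggl\{\sqrt{\frac{|J|}n}+\frac{(mt)^{1/4}}{\sqrt n}+\Bigl(\frac mn\Bigr)^{3/4}\biggr\}.
\]
\end{theorem}

Comparing candidate supports in pairs extends this to the sparse model. Define
\[
\psi(s,N)=s^{1/4}N^{-1/2}+(s/N)^{3/4}.
\]

\begin{corollary}\label{cor:support}
Suppose that $n\ge Cs\Lambda$ and $b\ge C\psi(s,n/\Lambda)$. There is an estimator $\check\beta$, which uses the value of $s$, such that for every law in $\Q_p(s,b)$, with probability at least $1-C(np)^{-2}$, the support of $\check\beta$ is $\A$ and $\|\check\beta-\bs\|_{\max}\le C\psi(s,n/\Lambda)$. Refitting on this support gives the strong oracle property.
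\end{corollary}

This rate cannot be improved, apart from the logarithms.

\begin{theorem}\label{thm:minimax}
Suppose that $s\ge C$, $p>s$, $n\ge4s\log n$ and $0<b\le c\,\psi(s,n\log n)$. Then every estimator $\hat\A$ has $\Pr(\hat\A\ne\A)\ge1/3$ under some law in $\Q_p(s,b)$.
\end{theorem}

Together these results divide the polynomial range into three regimes.

\begin{corollary}\label{cor:phase}
Fix rational numbers $\gamma>1$ and $\zeta$. Let $n=\lceil s^\gamma\rceil$, let $p$ be as in Theorem \ref{thm:hard}, and let $b=s^\zeta/\sqrt n$. Put $\zeta^\star=\max\{1,3-\gamma\}/4$. As $s\to\infty$, the strong oracle property, uniformly over $\Q_p(s,b)$,
\begin{enumerate}
\item[(i)] holds for the LLA algorithm with $\lambda=b/(a+2)$ if $\zeta>1/2$;
\item[(ii)] holds for some estimator, but under \textup{(L)} for no polynomial-time estimator, if $\zeta^\star<\zeta<1/2$;
\item[(iii)] holds for no estimator if $\zeta<\zeta^\star$.
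\end{enumerate}
\end{corollary}

\begin{rem}
Regime (ii) adds a qualification to the theory of Fan, Xue and Zou (2014). They read a nonvanishing $\delta_0$ as a sign that the model is too hard for any estimator. In regime (ii), $\delta_0$ tends to zero for $\check\beta$, but under (L) it does not for any efficient estimator. In this regime we obtain $\bo$ by refitting. We do not claim that $\delta_1$ and $\delta_2$ are small there.
\end{rem}

\begin{rem}
The lower bounds are proved by testing a single coefficient. Hence the rates $\psi(s,n)$ and $\sqrt{s/n}$ also govern the estimation of one coefficient in the unpenalized model $\Q_s$. The first is the minimax rate, up to logarithms. Under (L), and for $n$ polynomial in $s$, the second is the polynomial-time rate, up to a factor $s^{o(1)}$.
\end{rem}

\begin{rem}
The gap does not require discontinuous densities. Let $n=\lceil s^\gamma\rceil$ with $1<\gamma\le2$, so that $\psi(s,n)\asymp(s/n)^{3/4}$. Then Theorem \ref{thm:hard} and Corollary \ref{cor:support} still differ by a power of $s$ for H\"older densities of any order $\alpha<1/2$. We claim neither a gap nor the bound of Theorem \ref{thm:minimax} for uniformly Lipschitz densities.
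\end{rem}

\section{Theoretical examples}\label{sec:ex}

This section constructs the three examples behind the lower bounds. Put $d=s-1$ and $h=\sqrt2\,b$. In each example the covariates are $(x_0,x)\in\R\times\R^d$, and the task is to decide whether the conditional median is
\begin{equation}\label{eq:test}
H_0:\ x^\top\theta\qquad\text{or}\qquad H_1:\ hx_0+x^\top\theta,
\end{equation}
with $\theta$ unknown.

A method that recovers supports in $\Q_p(s,b)$ solves (\ref{eq:test}) whenever $\|\theta\|_{\min}\ge b$. To see this, draw an independent $\tilde x_0\sim N(0,1)$, and replace $x_0$ by the two covariates $x_\pm=(\tilde x_0\pm x_0)/\sqrt2$. Add $bx_-$ to the response and append $p-s-1$ independent normal covariates. The median becomes $bx_-+x^\top\theta$ under $H_0$ and $bx_++x^\top\theta$ under $H_1$, so the support reveals the hypothesis.

Let $L=2\sqrt{\log n}$, and let $[z]$ denote $z$ clipped to $[-L,L]$. The constructions below have the stated median when $|x_0|\le L$ and, in the last two examples, $|x^\top\theta|\le L\|\theta\|$. For the remaining covariate values, we replace the conditional law of $y$ by the normal law with the stated median and variance one. A standard normal variable exceeds $L$ in absolute value with probability at most $n^{-2}$. So this \emph{repair} changes the law of the sample by at most $2/n$ in total variation.

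\subsection{Normal errors with a ripple}\label{sec:ripple}

Let $\omega>0$ be a mesh, and suppose that
\begin{equation}\label{eq:mesh}
\omega\to0,\qquad hL/\omega^{1+\alpha}\to0.
\end{equation}
For $\xi\in\R$ and a phase $e\in\R/\mathbb Z$, let $\rd(\xi,e)$ be the point of $\omega(e+\mathbb Z)$ nearest to $\xi$. Then
\begin{equation}\label{eq:shift}
\rd(\xi+u,\,e+u/\omega)=\rd(\xi,e)+u.
\end{equation}
Let $\xi\sim N(0,1)$, and let $e$ be independent of $\xi$ with periodic density $\kappa$. Write $\bar\varphi(t)=\omega^{-1}\int_{t-\omega/2}^{t+\omega/2}\varphi$, and let $\{\cdot\}$ denote the fractional part. The density and distribution function of $\rd(\xi,e)$ are
\[
\bar\varphi(t)\,\kappa(t/\omega)\qquad\text{and}\qquad G(t)=E\,\Phi\bigl(t+\omega/2-\omega\{t/\omega-e\}\bigr).
\]

Let $G_0$ correspond to a uniform phase, and $G_1$ to the phase $1/4+N(0,1/64)$. The value of $E\{-e\}$ is $1/2$ in the first case. In the second it is at least $3/4-\sum_{j\ge1}\Phi(6-8j)>0.72$. By (\ref{eq:mesh}), uniformly in $0\le\mu\le hL$,
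\[
G(\mu)=\tfrac12+\varphi(0)\,\omega\bigl(\tfrac12-E\{-e\}+o(1)\bigr)
\]
in both cases. Hence eventually $G_0(\mu)-G_1(\mu)\ge\varphi(0)\omega/5$. Also $0\le G_0(\mu)-1/2\le\varphi(0)\mu$. Therefore
\[
q(\mu)=\frac{G_0(\mu)-1/2}{G_0(\mu)-G_1(\mu)}\in[0,\,5\mu/\omega],
\]
and the mixture $(1-q(\mu))G_0+q(\mu)G_1$ has median $\mu$.

Given the covariates, let $e$ be $\sgn(x_0)/4+N(0,1/64)$ with probability $q(h|x_0|)$, and uniform otherwise. Set
\begin{equation}\label{eq:ripple}
y=x^\top\theta+\rd(\xi,e).
\end{equation}
By the above and by symmetry, this is a model for $H_1$. For $H_0$, take $e$ always uniform.

The density of $\rd(\xi,e)$ is $\bar\varphi$ plus a term that is bounded by $ChL/\omega$ and has Lipschitz constant at most $ChL/\omega^2$. The $\alpha$-H\"older seminorm of that term is at most $ChL/\omega^{1+\alpha}=o(1)$, and that of $\bar\varphi$ is at most $0.4$. So the error density tends uniformly to $\varphi$. After repair, both laws eventually satisfy (Q1), (Q2) and the H\"older condition of Theorem \ref{thm:hard}.

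\subsection{Errors with a kink}\label{sec:kink}

In the next two examples $y\in[-1,1]$. We specify a function $\Gamma$ and require
\[
\Pr(y\le t\mid x_0,x)=\tfrac12+\tfrac12\Gamma(t)\qquad\text{for }|t|\le\tfrac12.
\]
The remaining mass on each side is spread uniformly over $[-1,-1/2]$ and $[1/2,1]$. For a unit vector $u\in\R^d$ and a radius $r$, put $\theta=ru$ and $z=x^\top u$.

Suppose that $rL\le1/16$ and $h\le r/(4L)$. Define
\[
\phi(t)=t+k(x_0)|t|,\qquad k(x_0)=-\frac{h[x_0]}{E_z\bigl|h[x_0]+r[z]\bigr|},\qquad m_u=\phi(h[x_0]+r[z]).
\]
The denominator is at least $rE|[z]|\ge r/2$, so $|k(x_0)|\le1/2$. The choice of $k$ gives
\begin{equation}\label{eq:centered}
E(m_u\mid x_0)=0,\qquad E(m_u^2\mid x_0)\le\tfrac94(h^2L^2+r^2)\le3r^2.
\end{equation}

Under $H_0$ we take $\Gamma=\phi$, so all coefficients are zero. Under $H_1$ we take $\Gamma=\phi-m_u$, which vanishes at $h[x_0]+r[z]$. The two outer masses are $(1+k)/4-m_u/2$ and $(1-k)/4+m_u/2$. They are positive because $|m_u|\le3rL$. The median lies in $[-1/8,1/8]$, and the density on $[-1/2,1/2]$ lies in $[1/4,3/4]$. So (Q1) and (Q2) hold after repair. By (\ref{eq:centered}), the kink lets the length of $\theta$ cancel the marginal effect of $x_0$.

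\subsection{Errors with a faint local ripple}\label{sec:faint}

Suppose now that $rL\le1/8$ and $h\le r/(4L^2)$. Let $\chi$ equal one on $[-2rL,2rL]$, vanish outside $[-3rL,3rL]$ and be linear in between. Put
\[
T_u(t)=-h[x_0]\,\chi(t)\cos\bigl(L(t-h[x_0])/r-Lz\bigr).
\]
Under $H_0$ we take $\Gamma(t)=t-r[z]$. Under $H_1$ we take $\Gamma(t)=t-r[z]+T_u(t)$. When $|x_0|,|z|\le L$, these vanish at $rz$ and at $hx_0+rz$, respectively.

The derivative of $T_u$ has the form
\begin{equation}\label{eq:amp}
T_u'(t)=\operatorname{Re}\bigl(A(x_0,t)e^{-\mathrm{i}Lz}\bigr),\qquad |A(x_0,t)|\le\frac{2hL}r\,|[x_0]|\,I_{\{|t|\le3rL\}},
\end{equation}
where $A$ does not depend on $u$ or $x$. In particular $|T_u'|\le1/2$. The median lies in $[-1/4,1/4]$, and the density on $[-1/2,1/2]$ lies in $[1/4,3/4]$. So (Q1) and (Q2) again hold after repair.

\section{Technical proofs}

\subsection{The score and its empirical version}

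Fix a law in $\Q_d$. By (Q1) and (Q2), $|\Pr(\varepsilon\le t\mid x)-1/2|\le4|t|$ for all $t$. Hence
\begin{equation}\label{eq:lip}
\|M(\beta)\|\le4\|\beta-\bs\|.
\end{equation}
Let $\beta$ and $\tilde\beta$ be within $1/24$ of $\bs$. Let $\mathcal G$ be the event that $|x^\top(\beta-\bs)|$ and $|x^\top(\tilde\beta-\bs)|$ are both at most $1/8$. Then $\Pr(\mathcal G^c)\le1/12$. By (Q2), the monotonicity of distribution functions and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mono}
(\beta-\tilde\beta)^\top\bigl(M(\beta)-M(\tilde\beta)\bigr)\ge\tfrac18E\bigl[(x^\top(\beta-\tilde\beta))^2I_{\mathcal G}\bigr]\ge\tfrac1{16}\|\beta-\tilde\beta\|^2.
\end{equation}

\begin{lemma}\label{lem:score}
Let $t\ge1$ and $r^2=(d\log n+t)/n\le c$. With probability at least $1-Ce^{-t}$, the following hold.
\begin{enumerate}
\item[(a)] $\|M_n(\bs)\|\le Cr$, and for all $\beta$,
\[
\|M_n(\beta)-M_n(\bs)-M(\beta)\|\le C\bigl(r\min\{\|\beta-\bs\|,1\}^{1/2}+r^{3/2}\bigr).
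\]
\item[(b)] For all $\beta$, every subgradient of $\ell_n$ at $\beta$ is within $Cr^{3/2}$ of $M_n(\beta)$.
\item[(c)] The minimizer of $\ell_n$ is unique and is within $C_1r$ of $\bs$, where $C_1$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ and $P_n$ be the true and empirical laws. The signs of the errors are independent of the covariates, so $M_n(\bs)\sim N(0,I_d/(4n))$. This gives the first bound in (a).

For intersections of three half-spaces in $\R^{d+1}$, the logarithm of the shatter coefficient on $2n$ points is at most $Cd\log n$. The relative Vapnik--Chervonenkis inequalities [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1] thus show that, with probability at least $1-Ce^{-t}$, every such set $B$ satisfies
\begin{equation}\label{eq:vc}
|P_nB-PB|\le C\bigl(r\sqrt{PB}+r^2\bigr).
\end{equation}
Put $U=r^{-1/2}$. For a unit vector $v$ we have $P(v^\top x>U)\le3r^2$. By (\ref{eq:vc}), at most $N=\lfloor C_0nr^2\rfloor$ observations have $v^\top x_i>U$, where $C_0$ is an absolute constant. We may take $C_0\geq2$, so that $\max(d,t)\le N\le n$. Gaussian concentration and a union bound over at most $(en/N)^N$ sets give, with probability at least $1-e^{-t}$,
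\begin{equation}\label{eq:subset}
\frac1n\max_{|S|\le N}\Bigl\|\sum_{i\in S}x_i\Bigr\|\le C\frac Nn\sqrt{\log(en/N)}\le Cr^{3/2}.
\end{equation}

For the second bound in (a), it suffices to bound $(P_n-P)[(v^\top x)_+I_B]$ for all unit vectors $v$, where $B$ is $\{x^\top\bs<y\le x^\top\beta\}$ or $\{x^\top\beta<y\le x^\top\bs\}$. This quantity equals $\int_0^\infty(P_n-P)B_u\,du$ with $B_u=B\cap\{v^\top x>u\}$. By the Cauchy--Schwarz inequality,
\[
PB_u\le\min\{4\|\beta-\bs\|,1\}\,e^{-u^2/4}.
\]
So (\ref{eq:vc}) bounds the integral over $[0,U]$ as required. The integral over $(U,\infty)$ is at most $(P_n+P)(v^\top x-U)_+$ in absolute value. This is at most $Cr^{3/2}+3U^{-3}$ by (\ref{eq:subset}), which proves (a).

Since $(x,y)$ has a density, almost surely no $\beta$ has more than $d$ zero residuals. The difference between $M_n(\beta)$ and a subgradient is $n^{-1}\sum c_ix_i$, summed over the zero residuals, with $c_i\in[0,1]$. So (b) follows from (\ref{eq:subset}) and convexity.

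The set of minimizers is nonempty and convex. If it is not a point, take a point in its relative interior. The covariates with zero residual there do not span $\R^d$, and optimality puts a signed sum of the other covariates in their span. This has probability zero. Finally, (a) and (b) give $\|M(\hat\beta)\|\le Cr$ at the minimizer $\hat\beta$. The function $u\mapsto v^\top M(\bs+uv)$ is nondecreasing, so (\ref{eq:mono}) gives $\|M(\hat\beta)\|\ge\min\{\|\hat\beta-\bs\|,1/24\}/16$. For small $c$ this proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lla}}

Put $r=\sqrt{s\Lambda/n}$ and $R=\min(a_0\lambda,1/24)$, so that $R\gg r$. Let $\hat\Delta$ be the error of the initial estimator. With probability tending to one, $\|M_n(\bs)\|_{\max}\le\sqrt{\Lambda/n}$. Convexity of $\ell_n$ then gives $\|\hat\Delta_{\A^c}\|_1\le3\|\hat\Delta_\A\|_1$, and hence $\|\hat\Delta\|_1\le4\sqrt s\|\hat\Delta\|$.

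Let $F(\Delta)=\ell_n(\bs+\Delta)-\ell_n(\bs)$. By (\ref{eq:mono}), $EF(\Delta)\ge R^2/32$ when $\|\Delta\|=R$. Symmetrization and the contraction principle give
\[
E\sup_{\|\Delta\|_1\le4\sqrt sR}|F(\Delta)-EF(\Delta)|\le CRr.
\]
So, with probability tending to one, every $\Delta$ with $\|\Delta\|=R$ and $\|\Delta\|_1\le4\sqrt sR$ increases the penalized objective by at least $R^2/64-2Rr>0$. By convexity $\|\hat\Delta\|\le R$. Thus $\delta_0\to0$.

Now apply Lemma \ref{lem:score} with $t=2\Lambda$ to the covariates in $\A$, and to those in $\A\cup\{j\}$ for each $j\notin\A$. The total failure probability is $O(pe^{-2\Lambda})$. Part (c) gives $\|\bo-\bs\|\le Cr$, so $\delta_2\to0$. Parts (a) and (b), with (\ref{eq:lip}), give $|\nabla_j\ell_n(\bo)|\le Cr$ for all $j\notin\A$. So $\delta_1\to0$. \qed

\subsection{Proof of Theorem \ref{thm:hard}}

Suppose that such an algorithm exists. We may decrease $\eta$ to make it rational. Given a large $k$, put
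\[
s=\lceil k^{2/\eta}\rceil,\qquad d=s-1,\qquad \sigma^2=\frac1{16n},\qquad \omega=\frac\sigma2\sqrt{\frac dk}.
\]
Then $\omega\to0$ and $\omega^{1+\alpha}\ge c\,k^{-1}(s/n)^{(1+\alpha)/2}$. Hence $hL/\omega^{1+\alpha}\le Cs^{-\eta/2}\sqrt{\log n}\to0$, and (\ref{eq:mesh}) holds. We convert $n$ pairs $(g_i,z_i)$ into a sample from the model (\ref{eq:ripple}). We first analyze the case in which $z_i=\sqrt k\,g_i^\top w+e_i\bmod1$.

\emph{Step 1: a Gaussian coefficient vector.} Draw $\rho$ as the length of a $N(0,\sigma^2\omega^{-2}I_d)$ vector. Since $E\rho^2=4k$ and $d\to\infty$, we have $\rho^2\ge k$ with probability $1-o(1)$. Stop if this fails. Draw independent vectors $\tilde g_i\sim N(0,I_{d-k})$ and a uniformly distributed $d\times d$ orthogonal matrix $O$. Set
\[
x_i=O(g_i,\tilde g_i),\qquad \tilde z_i=z_i+\sqrt{\rho^2-k}\;\tilde g_{i1}\bmod1.
\]
Then $\tilde z_i=x_i^\top\theta/\omega+e_i\bmod1$ for the unknown vector
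\[
\theta=\omega\,O\bigl(\sqrt k\,w,\sqrt{\rho^2-k},0,\dots,0\bigr).
\]
Given $(w,\rho,O)$, the $x_i$ are independent $N(0,I_d)$ vectors. So $\theta$, the matrix $X$ with rows $x_i^\top$, and the $e_i$ are independent. At a cost of $o(1)$ in total variation, we may assume that $\theta\sim N(0,\sigma^2I_d)$.

\emph{Step 2: the phases.} Draw independent $x_{0i}\sim N(0,1)$. Stop if $\max_i|x_{0i}|>L$ or $\|X\|>4\sqrt n$, which has probability $o(1)$ because $d\le n$. Independently for each $i$, let $z_i^\ast=\tilde z_i+\sgn(x_{0i})/4$ with probability $q(h|x_{0i}|)$, and let $z_i^\ast$ be uniform otherwise. The values of $q$ are ratios of one-dimensional integrals and are needed only to accuracy $o(1/n)$, so this takes polynomial time.

Put $e_i^\ast=z_i^\ast-x_i^\top\theta/\omega\bmod1$. Given the covariates, the $e_i^\ast$ are independent of one another and of $\theta$. They have the phase law of Section \ref{sec:ripple} under $H_1$.

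\emph{Step 3: the responses.} The matrix $I_n-\sigma^2XX^\top$ is positive semidefinite. Draw $\tilde\xi\sim N(0,I_n-\sigma^2XX^\top)$, and set $\tilde y_i=\rd(\tilde\xi_i,z_i^\ast)$. By (\ref{eq:shift}),
\[
\tilde y_i=x_i^\top\theta+\rd(\xi_i,e_i^\ast),\qquad\text{where }\xi=\tilde\xi-X\theta.
\]
Given the covariates, $\tilde\xi$, $\theta$ and $e^\ast$ are independent. Hence $\xi\sim N(0,I_n)$, independently of $e^\ast$. The errors therefore have exactly the conditional law required by (\ref{eq:ripple}). However, they are dependent on $\theta$.

\emph{Step 4: removing the dependence.} Draw $\vartheta$ uniformly from $[n,2n]^d$, and output $(x_{0i},x_i,y_i)$ with $y_i=\tilde y_i+x_i^\top\vartheta$. The coefficient vector is now $\theta+\vartheta$. Given everything else, its law is within $\|\theta\|_1/n$ of the uniform law on $[n,2n]^d$ in total variation, and $E\|\theta\|_1/n\le\sigma\to0$. So the output is within $o(1)$ of the following experiment: draw a coefficient vector uniformly from $[n,2n]^d$, and then draw $n$ independent observations from the repaired model (\ref{eq:ripple}) under $H_1$.

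If instead the $z_i$ are independent and uniform, so are the $z_i^\ast$. Introduce an independent $\theta\sim N(0,\sigma^2I_d)$ and define $e_i^\ast$ as before. These phases are uniform and independent of $\theta$. Steps 3 and 4 then give the same conclusion with $H_0$ in place of $H_1$.

All coordinates of the coefficient vector exceed $b$. By the embedding at the start of Section \ref{sec:ex}, the assumed algorithm identifies each hypothesis with probability at least $2/3-o(1)$. This gives a distinguisher with advantage $1/3-o(1)$ that runs in time polynomial in $k$, contrary to (L). \qed

\subsection{Proof of Theorem \ref{thm:est}}

We first prove that the score is approximately symmetric.

\begin{lemma}\label{lem:sym}
Fix a law in $\Q_d$. Let $0<R\le1$, $\|\bar\beta-\bs\|\le R$ and $D(\Delta)=M(\bar\beta+\Delta)-M(\bar\beta)$. For every subspace $V_0$ and every integer $K\ge1$, there is a subspace $V\supset V_0$ with $\dim V\le\dim V_0+2K$ such that
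\[
\|D(O\Delta)-OD(\Delta)\|\le C\bigl(R/\sqrt K+R^2\bigr)\qquad\text{for all }\|\Delta\|\le R,\ O\in\mathcal O_V.
\]
\end{lemma}

\begin{proof}
For a bounded function $g$ on $\R^d\times\R$, define
\[
D_g(\Delta)=E\Bigl[x\int_0^{x^\top\Delta}g(x,u)\,du\Bigr].
\]
Take $g(x,u)=\min\{f(x^\top(\bar\beta-\bs)+u\mid x),1\}$. Without the minimum, this formula would give $D$. The minimum changes the inner integral by at most one, and only when $|x^\top(\bar\beta-\bs)|+|x^\top\Delta|>1/8$. For $\|\Delta\|\le R$ this event has probability at most $CR^4$. Hence $\|D(\Delta)-D_g(\Delta)\|\le CR^2$.

Consider the $L^2$ space of the product of $N(0,I_d)$ and the measure $du/(1+u^2/R^2)$, with norm $\|\cdot\|_\ast$. We have $\|g\|_\ast^2\le\pi R$. For a unit vector $v$ and $\|\Delta\|\le R$, we can write $v^\top D_g(\Delta)=\langle g,\phi_{v,\Delta}\rangle_\ast$, where
\[
\phi_{v,\Delta}(x,u)=(v^\top x)(1+u^2/R^2)\bigl(I_{\{0<u<x^\top\Delta\}}-I_{\{x^\top\Delta<u<0\}}\bigr).
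\]
Moreover,
\[
\|\phi_{v,\Delta}\|_\ast^2=E\Bigl[(v^\top x)^2\Bigl(|x^\top\Delta|+\frac{|x^\top\Delta|^3}{3R^2}\Bigr)\Bigr]\le CR.
\]

For a subspace $V$, let $g_V(x,u)=E[g(x,u)\mid\Pi_Vx]$. This is the orthogonal projection of $g$ onto the functions of $(\Pi_Vx,u)$. Given $V_l$, choose $(v,\Delta)$ so that $|\langle g-g_{V_l},\phi_{v,\Delta}\rangle_\ast|$ is at least half its supremum, and put $V_{l+1}=V_l+\operatorname{span}(v,\Delta)$. The function $\phi_{v,\Delta}$ depends on $x$ only through $\Pi_{V_{l+1}}x$. So we may replace $g$ by $g_{V_{l+1}}$ in this inner product, and
\[
\sup_{\|\Delta\|\le R}\|D_g(\Delta)-D_{g_{V_l}}(\Delta)\|\le C\sqrt R\,\|g_{V_{l+1}}-g_{V_l}\|_\ast.
\]
The increments $g_{V_{l+1}}-g_{V_l}$ are orthogonal, so their squared norms sum to at most $\pi R$. Hence for some $l<K$ the right side is at most $CR/\sqrt K$. Take $V=V_l$.

For $O\in\mathcal O_V$, the substitution $x\mapsto Ox$ preserves both the normal law and $g_V$. Therefore $D_{g_V}(O\Delta)=OD_{g_V}(\Delta)$. The triangle inequality completes the proof.
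\end{proof}

We now analyze Algorithm \ref{alg}. Let $\epsilon$ be the expression in braces in Theorem \ref{thm:est}. Condition on block 1, and suppose that the conclusions of Lemma \ref{lem:score} hold for it. Then $\Delta^\star=\bs-\bar\beta\in\mathbb B$, and
\begin{equation}\label{eq:Dhat}
\sup_{\Delta\in\mathbb B}\|\hat D(\Delta)-D(\Delta)\|\le Cr^{3/2}\le C\epsilon.
\end{equation}
Apply Lemma \ref{lem:sym} with $R=C_1r$ and with $V_0$ spanned by the axes in $J$. Since $r/\sqrt K\le m^{1/4}/\sqrt n$, that lemma and (\ref{eq:Dhat}) show that the minimum in step 2 is at most $C\epsilon$. Using (\ref{eq:Dhat}) again, the chosen subspace satisfies
\begin{equation}\label{eq:equiv}
\|D(O\Delta^\star)-OD(\Delta^\star)\|\le C\epsilon\qquad\text{for all }O\in\mathcal O_V.
\end{equation}

Put $\mu=D(\Delta^\star)=-M(\bar\beta)$ and $\rho=\|\Pi_{V^\perp}\mu\|$. The vectors $\zeta_l=Z_l-\mu$, $l=2,3$, are independent and centered. Each $Z_l$ is an average of $n$ independent vectors of the form $\pm x_i/2$, so $E\exp(w^\top\zeta_l)\le\exp(C\|w\|^2/n)$ for all $w$. By a net argument, for any fixed subspace $W$,
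\[
\|\Pi_W\zeta_l\|\le C\sqrt{(\dim W+t)/n}
\]
with probability at least $1-e^{-t}$. Apply this to $\zeta_2$ with $W$ equal to $V$, to $\R^d$ and to the span of $\Pi_{V^\perp}\mu$. Then apply it to $\zeta_3$ with $W$ spanned by $\Pi_{V^\perp}\mu$ and $\Pi_{V^\perp}\zeta_2$. Since $1\le t\le m$ and $d\le m$, we obtain
\[
\|\Pi_V\zeta_2\|\le C\epsilon,\qquad |\hat\rho^2-\rho^2|\le C\rho\sqrt{t/n}+C\sqrt{mt}/n\le C(\rho\epsilon+\epsilon^2).
\]
Because $\hat\rho+\rho\ge\max(\rho,|\hat\rho-\rho|)$, the second bound implies $|\hat\rho-\rho|\le C\epsilon$.

Choose $O\in\mathcal O_V$ that maps $\Pi_{V^\perp}\mu$ to $\rho v$. Then $\|\tilde Z-O\mu\|\le C\epsilon$. By (\ref{eq:Dhat}) and (\ref{eq:equiv}), the point $O\Delta^\star\in\mathbb B$ has objective value at most $C\epsilon$ in step 4, and hence so does $\hat\Delta$. It follows that $\|D(\hat\Delta)-D(O\Delta^\star)\|\le C\epsilon$. For small $c$, all points of $\bar\beta+\mathbb B$ are within $1/24$ of $\bs$. So (\ref{eq:mono}) gives $\|\hat\Delta-O\Delta^\star\|\le C\epsilon$. Finally, $(O\Delta^\star)_J=\Delta^\star_J$, because $V$ contains the axes in $J$. \qed

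\subsection{Proof of Corollary \ref{cor:support}}

Split the sample into three blocks of size $\lfloor n/3\rfloor$. For each unordered pair of distinct sets $S,S'$ of size $s$, let $k=|S\setminus S'|$. Run Algorithm \ref{alg} on the covariates in $S\cup S'$, with $J$ equal to the symmetric difference and $t=4k\Lambda$. Say that $S$ beats $S'$ if $\|\check\beta_{S\setminus S'}\|>\|\check\beta_{S'\setminus S}\|$. At most one set beats all the others. Let $\hat\A$ be that set, or an arbitrary set of size $s$ if there is none.

When $S=\A$, the submodel belongs to $\Q_{s+k}$ and $m\le6s\Lambda$. By Theorem \ref{thm:est}, the estimation error is at most $C\sqrt k\,\psi(s,n/\Lambda)$, except with probability $Ce^{-4k\Lambda}$. Under the assumption on $b$, this error is less than $b\sqrt k/2$. Since $\|\bs_{\A\setminus S'}\|\ge b\sqrt k$ and $\bs_{S'\setminus\A}=0$, the set $\A$ then beats $S'$. There are at most $p^{2k}$ sets $S'$ for each $k$, so $\Pr(\hat\A\ne\A)\le C(np)^{-2}$.

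For $j\in\hat\A$, define $\check\beta_j$ by running Algorithm \ref{alg} on the covariates in $\hat\A$ with $J=\{j\}$ and $t=4\Lambda$. Set the other coordinates to zero. On the event $\hat\A=\A$, these runs coincide with runs on the fixed set $\A$. Theorem \ref{thm:est} and a union bound give the bound on $\|\check\beta-\bs\|_{\max}$. That bound is less than $b$, so the support of $\check\beta$ is $\A$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

The assumption on $b$ implies that, for a constant $c'$ that is as small as we wish,
\[
h\le c'\frac{d^{1/4}}{\sqrt{n\log n}}\qquad\text{or}\qquad h\le c'\Bigl(\frac d{n\log n}\Bigr)^{3/4}.
\]
Let $u$ be uniform on the unit sphere of $\R^d$. In each case we show that, before repair, the laws of the sample under $H_0$ and $H_1$, averaged over $u$, are within $1/4$ in total variation. After repair the distance is at most $1/4+4/n\le1/3$. Adding $2\sum_jx_j$ to the response makes all $d$ nuisance coefficients at least $1\ge b$. The embedding of Section \ref{sec:ex} then shows that the two average error probabilities of any $\hat\A$ sum to at least $2/3$, which proves the theorem.

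Below, $v$ is an independent copy of $u$. We use the standard bound
\begin{equation}\label{eq:sphere}
\Pr(|u^\top v|>t)\le2e^{-dt^2/2}.
\end{equation}

\emph{First case.} Use the example of Section \ref{sec:kink} with $nr^2=c_0\sqrt d$. Its conditions hold if $c_0$ is small and $c'$ is small in terms of $c_0$. Let $\mathcal L_u$ be the likelihood ratio of one observation, $H_1$ against $H_0$. The two laws differ only in the outer masses, so
\[
E_0\mathcal L_u\mathcal L_v-1=E\Bigl[\frac{2m_um_v}{1-k(x_0)^2}\Bigr].
\]
Given $x_0$, the variables $m_u$ and $m_v$ are the same centered function of two standard normal variables with correlation $u^\top v$. Expanding this function in Hermite polynomials and using (\ref{eq:centered}), we get $|E(m_um_v\mid x_0)|\le3r^2|u^\top v|$. Hence $|E_0\mathcal L_u\mathcal L_v-1|\le8r^2|u^\top v|$. By (\ref{eq:sphere}), the $\chi^2$ divergence between the laws of the sample is at most
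\[
E\exp\bigl(8c_0\sqrt d\,|u^\top v|\bigr)-1\le16c_0\int_0^\infty e^{8c_0t-t^2/2}\,dt.
\]
This is at most $1/4$ for small $c_0$, and then so is the total variation distance.

\emph{Second case.} Use the example of Section \ref{sec:faint} with $nr^2=d/64$. Its conditions hold because $n\ge4d\log n$ and $c'$ is small. Both hypotheses are now mixtures, so we first condition on the information that they share.

Call an observation outer if $|y|>1/2$ and inner otherwise. Under either hypothesis, an observation is inner with probability $1/2$, whatever its covariates. Let $W$ consist of the indices and values of the outer observations. Given $u$, the law of $W$ is the same under $H_0$ and $H_1$. Relative to a uniform response on $[-1,1]$ that is independent of the covariates, its density is
\[
\mathcal L_u(W)=\prod_{i\text{ outer}}\bigl(1+2r[x_i^\top u]\sgn(y_i)\bigr).
\]
Let $E_\circ$ denote expectation under that reference law. Then $E_\circ\mathcal L_u^2\le(1+2r^2)^n\le e^{d/32}$.

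The posterior law of $u$ given $W$ is also the same under both hypotheses. Let $\Xi(W)$ be the probability that two independent posterior draws have $|u^\top v|>1/2$. The marginal density of $W$ is $E_u\mathcal L_u$, which cancels the normalizing constant of the posterior. Therefore, by Jensen's inequality, the Cauchy--Schwarz inequality and (\ref{eq:sphere}),
\begin{equation}\label{eq:overlap}
E\sqrt{\Xi(W)}=E_\circ\bigl(E_{u,v}[\mathcal L_u\mathcal L_vI_{\{|u^\top v|>1/2\}}]\bigr)^{1/2}\le\bigl(2e^{d/32-d/8}\bigr)^{1/2}.
\end{equation}

Given $W$ and $u$, the inner observations are independent. Under $H_0$ they have normal covariates and an independent response uniform on $[-1/2,1/2]$. Under $H_1$ each has likelihood ratio $1+T_u'(y)$ with respect to this law. Write $E_0$ for expectation under it. Since $E\exp(\mathrm{i}Lx^\top(u\pm v))=\exp(-L^2(1\pm u^\top v))$, formula (\ref{eq:amp}) gives
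\[
n\,|E_0[T_u'(y)T_v'(y)]|\le\frac{24nh^2L^3}r\,e^{-L^2(1-|u^\top v|)}\le\frac d{32}\,e^{-L^2(1-|u^\top v|)}.
\]
The last step uses the bound on $h$. When $|u^\top v|\le1/2$, the exponential is at most $n^{-2}$. So the conditional $\chi^2$ divergence given $W$ is at most
\[
\bigl(e^{d/(32n^2)}-1\bigr)+e^{d/32}\,\Xi(W).
\]
The total variation distance is at most half the expected square root of this divergence. By (\ref{eq:overlap}), it is at most $Cn^{-1/2}+e^{-d/32}$, which is below $1/4$ for large $s$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Alquier, P., Cottet, V. and Lecu\'e, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Ann. Statist.} \textbf{47} 2117--2144.

Bahadur, R. R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.} \textbf{37} 577--580.

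Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} \textbf{39} 82--130.

Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{42} 273--325.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} \textbf{9} 323--375.

Brakerski, Z. and D\"ottling, N. (2020). Hardness of LWE on general entropic distributions. In \emph{EUROCRYPT}.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. In \emph{STOC}.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} \textbf{45} 923--958.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

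Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Diakonikolas, I., Kane, D. M. and Ren, L. (2023). Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. In \emph{ICML}.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} \textbf{96} 1348--1360.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \emph{Ann. Statist.} \textbf{42} 819--849.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. \emph{Combinatorica} \textbf{19} 175--220.

Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. In \emph{TCC}.

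He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. \emph{J. Multivariate Anal.} \textbf{73} 120--135.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Liu, C.-H. and Novikov, G. (2024). Robust sparse regression with non-isotropic designs. arXiv:2410.23937.

Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. In \emph{NeurIPS}.

Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: convolution smoothing and concave regularization. \emph{J. R. Stat. Soc. Ser. B} \textbf{84} 205--233.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} \textbf{55} 2183--2202.

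Wang, L. and He, X. (2024). Analysis of global and local optima of regularized quantile regression in high dimensions: a subgradient approach. \emph{Econometric Theory} \textbf{40} 233--277.

Wang, L., Wu, Y. and Li, R. (2012). Quantile regression for analyzing heterogeneity in ultra-high dimension. \emph{J. Amer. Statist. Assoc.} \textbf{107} 214--222.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. \emph{Bernoulli} \textbf{19} 2277--2293.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In \emph{COLT}.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. \emph{Ann. Statist.} \textbf{36} 1509--1533.

\endgroup
\end{document}
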